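\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Insider Trading with Penalties over Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We repeat $N$ times the auction of Carr\'e, Collin-Dufresne and Gabriel (2018), a Kyle market with a uniform fundamental, uniform noise and a penalty on each insider order. Information is long-lived, and orders are bounded by the largest noise trade. We ask what remains, for large $N$, of the trade-off between informative prices and the losses of noise traders. The results cover every equilibrium, pure or mixed, and every sufficiently accurate approximate equilibrium. The latter always exist.

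If the penalty behaves like $\gamma|x|^r$ for small orders, with $1<r<2$, the fundamental is fully revealed in the limit. Losses grow like $N^{(r-1)/(2r-1)}$ instead of $\sqrt N$, and the exact constant is given by a martingale transport problem. Asymptotically, a fraction $1/(2r)$ of the losses is recovered in fines, and half of the insider's volume has the sign opposite to the fundamental. Under a proportional penalty $\alpha|x|$, losses stay bounded and the residual standard deviation is asymptotically at most $\alpha$.

When total noise variance is held fixed and the penalty is any power $r>1$ of the trading rate, both the losses and the pricing error vanish. The continuous-time Kyle model with quadratic penalties is therefore not the limit of these markets, although their cumulative noise converges to a Brownian motion.
\end{abstract}

\section{Introduction}

Carr\'e, Collin-Dufresne and Gabriel (2018), henceforth CCG, solve a one-round Kyle (1985) model under an essentially arbitrary penalty, by taking the fundamental and the noise to be uniform. They obtain a linear frontier between the losses of the noise traders and the residual uncertainty in prices. Their numerical results suggest that Gaussian noise gives a similar picture.

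What happens to this frontier if their auction is repeated? One expects uniform noise to become Gaussian by aggregation, so that the answer could be read from the continuous-time model. \c{C}etin (2023) solves that model with a quadratic penalty on the trading rate. In his equilibrium the insider earns a rent, and part of her information is never revealed.

We show that this expectation is wrong. Uniform noise gives no cover of its own to a long sequence of small orders. The variance that effectively hides the insider in a round is $\E|x-x'|$, where $x$ and $x'$ are independent draws from the public's distribution of \emph{her} order. She must manufacture her camouflage, and the penalty sets its cost. Theorem \ref{th:power} derives the resulting asymptotics for superlinear penalties. It covers fixed penalties of order $r\in(1,2)$ at the origin, and penalties on the trading rate of every order $r>1$. Theorem \ref{th:prop} treats proportional penalties. Neither theorem assumes that strategies are linear, monotone or Markov, and off the equilibrium path prices need only lie in the support of the fundamental.

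Convergence to the model of Kyle (1985) and Back (1992) is known for particular equilibria with Gaussian noise and no penalty. See Kyle (1985) and Choi and Larsen (2026) for linear equilibria, and Sonntag (2027, Appendix D) for approximate equilibria with non-Gaussian values. K\"uhn and Lorenz (2023) prove existence in finite Kyle games. Kacperczyk and Pagnotta (2024) study legal risk over two rounds. Randomised or manipulative insider trading appears in Huddart, Hughes and Levine (2001), because of disclosure, and in Chakraborty and Y{\i}lmaz (2004), with bounded noise and uncertainty about the insider's presence. Fudenberg and Levine (2009) showed, for repeated games, that the limit can depend on how a diffusion is approximated.

The closest results in method concern zero-sum trading games. De Meyer and Moussa Saley (2003) and De Meyer (2010) obtain values of order $\sqrt N$ by maximising the variation of a martingale. With a price tick, De Meyer and Marino (2005) and Domansky (2007) find a bounded value and a price that follows a simple random walk. Sandomirskiy (2015) gives general conditions for these two regimes. We borrow the scheme of matching a variation bound with a strategy built on a limit theorem, and we borrow the random walk. To our knowledge, the intermediate growth rates found here are new for Kyle games, as is the determination of the limit of all equilibria of a discrete-time game with penalties. Our limiting constant belongs to the family of martingale transport problems studied by Huesmann and Trevisan (2019) and Backhoff-Veraguas and Zhang (2024).

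\section{The Model}

\subsection{The insider's problem}

The fundamental $v$ and the noise trades $u_1,\dots,u_N$ are independent and uniform on $(-1,1)$. The insider observes $v$ and an independent randomisation device $\omega$. A \emph{strategy} $X$ specifies orders
\[
x_n=X_n(v,\omega,d_1,\dots,d_{n-1})\in[-1,1],\qquad\text{where } d_n=x_n+u_n .
\]
The bound on orders is Assumption 1 of CCG. The public information is $\HH_n=\sigma(d_1,\dots,d_n)$, and $\E_n$ denotes expectation given $\HH_n$. A \emph{pricing rule} $P$ is a sequence of Borel functions $P_n(d_1,\dots,d_n)$ with values in $[-1,1]$. We set $P_0=0$ and $\Delta P_n=P_n-P_{n-1}$.

Penalties belong to the class $\mathcal C$ of CCG: even functions $C:[-1,1]\to\mathbb R_+$ that vanish at $0$ and are non-decreasing and left-continuous on $[0,1]$. The insider's net profit is
\[
\Pi(X,P)=\E\sum_{n=1}^N\big[x_n(v-P_n)-C(x_n)\big].
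\]

\begin{definition}
Pricing is \emph{rational} for $X$ if $P_n=\E_n v$ almost surely under $X$, for every $n$. The pair $(X,P)$ is an \emph{$\varepsilon$-equilibrium} if pricing is rational for $X$ and $\Pi(X,P)\ge\Pi(X',P)-\varepsilon$ for every strategy $X'$. It is an \emph{equilibrium} if this holds with $\varepsilon=0$.
\end{definition}

\begin{proposition}\label{pr:exist}
For every $N$, every $C\in\mathcal C$ and every $\varepsilon>0$, an $\varepsilon$-equilibrium exists.
\end{proposition}

The proof, in Appendix \ref{app:exist}, uses exact equilibria of the game with a small lot size. We do not prove that exact equilibria exist when orders are continuous. Our theorems apply to them whenever they do.

\subsection{The regulator's quantities}

The loss of the noise traders, the expected fine and the residual standard deviation are
\[
L=\E\sum_n u_n(P_n-v),\qquad F=\E\sum_n C(x_n),\qquad S=\E\sqrt{\Var(v\mid\HH_N)} .
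\]
Under rational pricing $\E[d_n(v-P_n)]=0$, so that $\Pi=L-F$. For $N=1$, the equilibria studied by CCG satisfy $S\ge(1-2L)/\sqrt3$ and $L\le1/6$, whatever the penalty.

\subsection{What one round reveals}

The first lemma recasts the property of uniform noise on which CCG rely. Let $b_n=1$ if $d_n>0$ and $b_n=-1$ otherwise, and let $s_n=d_n-b_n$.

\begin{lemma}\label{le:threshold}
Under any strategy, $s_n$ is uniform on $(-1,1)$ and independent of $(v,\omega,\HH_{n-1})$. Moreover $b_n=\sgn(x_n-s_n)$ almost surely.
\end{lemma}

\begin{proof}
Given $(v,\omega,\HH_{n-1})$, the flow $d_n$ is uniform on $[x_n-1,x_n+1]$. The map $d_n\mapsto s_n$ translates $(0,x_n+1]$ onto $(-1,x_n]$ and $[x_n-1,0]$ onto $[x_n,1]$.
\end{proof}

Each round thus draws a random threshold and announces on which side of it the order lies. Let $\Gamma_n(s)=\PP(x_n\le s\mid\HH_{n-1})$, and let $x_n'$ be a conditionally independent copy of $x_n$. Define
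\[
m_n=\int_{-1}^1\Gamma_n(1-\Gamma_n)\ud s=\tfrac12\E_{n-1}|x_n-x_n'| .
\]
Given $\HH_{n-1}$, the order has the law of $Q(w)$, with $Q$ non-decreasing and $w$ uniform on $(-1,1)$. If $w'$ is an independent copy of $w$, then $m_n=\E[Q(w)\sgn(w-w')]=\E[wQ(w)]$. H\"older's inequality gives, for $r>1$,
\begin{equation}\label{eq:holder}
m_n\le\E_{n-1}|x_n|,\qquad m_n\le\kappa\big(\E_{n-1}|x_n|^r\big)^{1/r},\qquad \kappa=\Big(\frac{r-1}{2r-1}\Big)^{\frac{r-1}{r}} .
\end{equation}

\begin{lemma}\label{le:round}
Let pricing be rational and $\delta\in(0,\infty]$. Put $a_n=\E_{n-1}\big[\Delta P_n^2\,\ind_{|\Delta P_n|\le\delta}\big]$. Then
\begin{equation}\label{eq:round}
L\le\sum_n\E|\Delta P_n|\le\sum_n\E\sqrt{2m_na_n}+\frac{2}{3\delta}.
\end{equation}
In particular,
\begin{equation}\label{eq:volume}
L^2\le2\Var(P_N)\sum_n\E|x_n| .
\end{equation}
\end{lemma}

\begin{proof}
The noise $u_n$ is centred, bounded by $1$ and independent of $(v,\HH_{n-1})$. Hence $\E[u_n(P_n-v)]=\E[u_n\Delta P_n]\le\E|\Delta P_n|$.

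Condition on $\HH_{n-1}$ and on $s_n=s$. By Lemma \ref{le:threshold}, $\Delta P_n$ is then centred and takes two values, with probabilities $\Gamma_n(s)$ and $1-\Gamma_n(s)$. For such a variable,
\[
\E_{n-1}[\,|\Delta P_n|\mid s]=\sqrt{4\Gamma_n(s)(1-\Gamma_n(s))}\;\sqrt{\E_{n-1}[\Delta P_n^2\mid s]} .
\]
The average of $4\Gamma_n(1-\Gamma_n)$ over $s$ is $2m_n$. By Cauchy--Schwarz, the thresholds for which both values have modulus at most $\delta$ contribute at most $\sqrt{2m_na_n}$ to $\E_{n-1}|\Delta P_n|$.

For any other threshold, one value has modulus above $\delta$, and it carries half of the absolute mean. These thresholds contribute at most $(2/\delta)\E_{n-1}\Delta P_n^2$. Since $\sum_n\E\Delta P_n^2=\Var(P_N)\le1/3$, we obtain \eqref{eq:round}. For \eqref{eq:volume}, take $\delta=\infty$ and apply Cauchy--Schwarz and \eqref{eq:holder}.
\end{proof}

The next lemma protects a deviating insider against every pricing rule. It is a discrete form of the inconspicuous trading argument of the Kyle--Back literature.

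\begin{lemma}\label{le:hide}
For any strategy and any pricing rule, $\E[x_nP_n]\le\E|\E_{n-1}x_n|+\E x_n^2$.
\end{lemma}

\begin{proof}
The expected price $\hat P(x)=\frac12\int_{x-1}^{x+1}P_n(d_1,\dots,d_{n-1},y)\ud y$ is bounded by $1$ and is $1$-Lipschitz. So $x\hat P(x)\le x\hat P(0)+x^2$, and $\hat P(0)$ is $\HH_{n-1}$-measurable.
\end{proof}

\subsection{A first example: non-decreasing demands}

The demands of the one-round theory gain very little from repetition.

\begin{proposition}\label{pr:mono}
Suppose that each $x_n$ is a function of $(v,d_1,\dots,d_{n-1})$ that is non-decreasing in $v$, and that pricing is rational. Then $L\le1-\sqrt3\,S$, for every $N$.
\end{proposition}

\begin{proof}
By Lemma \ref{le:threshold} and induction, $v$ given $\HH_n$ is uniform on an interval, of length $l_n$ say. Round $n$ cuts the previous interval in proportions $\Gamma=\Gamma_n(s_n)$ and $1-\Gamma$, and the two midpoints are $l_{n-1}/2$ apart. Given $\HH_{n-1}$ and $s_n$, the mean of $|\Delta P_n|$ is therefore $\Gamma(1-\Gamma)l_{n-1}$. The mean of $l_{n-1}-l_n$ is twice that amount. Hence $L\le(2-\E l_N)/2=1-\sqrt3\,S$.
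\end{proof}

\section{Superlinear penalties}\label{se:power}

Fix $r>1$ and let $q=2r/(2r-1)\in(1,2)$. For a centred, square-integrable variable $\xi$, define
\[
\Lambda(\xi)=\sup\Big(\E\int_0^1|\sigma_t|^q\ud t\Big)^{1/q},\qquad\text{where }\ \E[\xi\mid W]=\int_0^1\sigma_t\ud W_t .
\]
The supremum is over all couplings of $\xi$ with a standard Brownian motion $W$ on $[0,1]$, and $\sigma$ is predictable for the filtration of $W$. With $\kappa$ as in \eqref{eq:holder}, put
\[
h=\Big(\frac{\kappa\,\Lambda(v)^2}{2r^2}\Big)^{q/2}.
\]
We have no closed form for $\Lambda(v)$, but Lemma \ref{le:Lambda} gives $1/\pi\le\Lambda(v)^2\le1/3$.

\begin{theorem}\label{th:power}
Let $C\in\mathcal C$ satisfy $C(x)/|x|^r\to1$ as $x\to0$, with $r>1$. In the game with $N$ rounds, let the penalty be $\gamma_NC$, where $\gamma_N>0$, and set
\[
B_N=\big(N^{r-1}/\gamma_N\big)^{1/(2r-1)} .
\]
Assume that $B_N\to\infty$ and $B_N^3/N\to0$. Then, along any sequence of $\varepsilon_N$-equilibria with $\varepsilon_N=o(B_N)$:
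\begin{enumerate}
\item[(i)] $L\sim2rh\,B_N$, \ $F\sim h\,B_N$ \ and \ $\Pi\sim(2r-1)h\,B_N$.
\item[(ii)] $\E(v-P_N)^2\to0$, and hence $S\to0$.
\item[(iii)] The volume $\sum_n\E|x_n|$ is of exact order $B_N^2$, while $\E\big|\E[\sum_nx_n\mid v]\big|=o(B_N^2)$. In particular, the share of expected volume whose sign is opposite to that of $v$ tends to $1/2$.
\end{enumerate}
\end{theorem}

Only the behaviour of the penalty near zero matters. By Proposition \ref{pr:mono}, none of these equilibria has deterministic non-decreasing demands once $N$ is large. The hypotheses hold in two natural cases.

\medskip\noindent\emph{A fixed penalty.} If $\gamma_N=\gamma$ and $1<r<2$, then $L\sim2rh\,\gamma^{-1/(2r-1)}N^{(r-1)/(2r-1)}$. The exponent takes every value in $(0,1/3)$.

\medskip\noindent\emph{A penalty on the trading rate.} Place the rounds in a unit time interval, and divide noise trades and orders by $\sqrt N$. Cumulative noise then converges to a Brownian motion with variance $1/3$. The insider trades at rate $\sqrt N x_n$, and we charge her $\gamma$ times the time integral of the $r$-th power of its modulus. After multiplying payoffs by $\sqrt N$, this is our game with $\gamma_N=\gamma N^{(r-1)/2}$. Here $B_N$ is of order $N^{(r-1)/(4r-2)}=o(N^{1/4})$, so the theorem applies for every $r>1$. In the rescaled market,
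\[
\text{losses}\ \sim\ 2rh\,\gamma^{-1/(2r-1)}\,N^{-r/(4r-2)}\ \to\ 0\qquad\text{and}\qquad S\to0 .
\]
The regulator's trade-off disappears. For the quadratic penalty of \c{C}etin (2023), losses are of order $N^{-1/3}$. With Gaussian noise they stay bounded away from zero (Appendix \ref{app:gauss}).

\subsection{Intuition}

Suppose that the insider scatters her orders over a range of width $y$. A threshold falls in that range in about $Ny$ rounds, and prices move only in those rounds. If each move has size $z$, revealing $v$ requires $Nyz^2\approx1$. She then earns about $Nyz=\sqrt{Ny}$ and pays about $N\gamma_Ny^r$ in fines. The two are comparable when $y\approx B_N^2/N$, and both are then of order $B_N$.

By Lemma \ref{le:hide}, the most hostile pricing rule can charge her only about $Ny^2=B_N^4/N$ for price impact. This is negligible when $B_N^3=o(N)$. She can then secure, against any prices, what she could earn by committing to a strategy in advance. This is why all equilibria have the same limit.

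From now on we write $B$ and $\gamma$ for $B_N$ and $\gamma_N$. Note that $\gamma(B^2/N)^r=B/N$.

\subsection{Preliminary results on $\Lambda$}

Both lemmas are proved in Appendix \ref{app:proofs}. Part (c) of the first shows that leaving information unrevealed is costly.

\begin{lemma}\label{le:Lambda}
\begin{enumerate}
\item[(a)] $\Lambda(\xi)\le\|\xi\|_2$ and $|\Lambda(\xi)-\Lambda(\xi')|\le\|\xi-\xi'\|_2$.
\item[(b)] $\Lambda(v)\ge1/\sqrt\pi$.
\item[(c)] If $M$ is a conditional expectation of $v$, then $\Lambda(v)^2\ge\Lambda(M)^2+(\E|v-M|)^2/(2\pi)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{le:discrete}
Let $\delta_N\to0$. For a martingale $(M_n)_{0\le n\le N}$ with values in $[-1,1]$ and $M_0=0$, put $a_n=\E_{n-1}[\Delta M_n^2\ind_{|\Delta M_n|\le\delta_N}]$. Then, uniformly over such martingales,
\[
\frac1N\sum_n\E(Na_n)^{q/2}\le\Lambda(M_N)^q+o(1).
\]
\end{lemma}

\subsection{An upper bound on the losses}

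\begin{lemma}\label{le:upper}
Assume $B\to\infty$ and $B^2/N\to0$, and write $f=F/B$. Uniformly over all strategies with rational pricing,
\[
L/B\le\sqrt{2\kappa}\,\big(\Lambda(P_N)+o(1)\big)f^{1/(2r)}+o(1)\big(1+\sqrt f\big).
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:round} with $\delta=B^{-1/2}$, so that its last term is $o(B)$. Fix $\eta\in(0,1)$, and choose $x_*\in(0,1)$ such that $C(x)\ge(1-\eta)|x|^r$ for $|x|\le x_*$. Let $c_n=\E_{n-1}C(x_n)$, so that $\sum_n\E c_n=F/\gamma$.

The quantity $\frac12\E|x-x'|$ is subadditive in $x$. Split $x_n$ according to whether $|x_n|\le x_*$, and apply \eqref{eq:holder} to each part:
\[
\sqrt{m_n}\le\sqrt\kappa\Big(\frac{c_n}{1-\eta}\Big)^{1/(2r)}+\Big(\frac{c_n}{C(x_*)}\Big)^{1/2}.
\]
For the first term, use H\"older's inequality with exponents $q$ and $2r$, and then Lemma \ref{le:discrete}:
\[
\sum_n\E\big[\sqrt{a_n}\,c_n^{1/(2r)}\big]\le N^{\frac{r-1}{2r}}\big(\Lambda(P_N)+o(1)\big)(F/\gamma)^{1/(2r)}=B\big(\Lambda(P_N)+o(1)\big)f^{1/(2r)} .
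\]
For the second, Cauchy--Schwarz gives $\sum_n\E\sqrt{a_nc_n}\le\sqrt{F/(3\gamma)}=B\sqrt{f/(3\gamma B)}$, and $\gamma B=(N/B^2)^{r-1}\to\infty$. Since $\eta$ is arbitrary, the lemma follows.
\end{proof}

\subsection{What the insider can secure}

\begin{lemma}\label{le:lower}
Assume $B\to\infty$ and $B^2/N\to0$. For every $\eta'>0$ there is a constant $c$ such that, for all large $N$, some strategy satisfies $\E_{n-1}x_n=0$, $|x_n|\le cB^2/N$ and
\[
\sum_n\E[vx_n-\gamma C(x_n)]\ge\big((2r-1)h-\eta'\big)B .
\]
\end{lemma}

\begin{proof}
Fix a small $\eta>0$.

\medskip\noindent\emph{Step 1: a target for the beliefs.} Take a coupling of $v$ and $W$ whose integrand $\sigma$ nearly attains $\Lambda(v)$. Divide $(-1,1)$ into $k$ equal cells, with midpoints $\bar v=(\bar v_1,\dots,\bar v_k)$. The conditional probabilities of the cells given $W_{[0,t]}$ form a martingale $1/k+\int_0^t\psi^0\ud W$, and the coordinates of $\psi^0$ sum to zero. By It\^o's isometry, $\bar v\cdot\psi^0$ is within $1/k$ of $\sigma$ in $L^2(\mathrm dt\otimes\PP)$. Take $k$ large. Then multiply $\psi^0$ by $1-2k\vartheta$, with $\vartheta>0$ small, so that every coordinate of the martingale stays at least $2\vartheta$.

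Approximate this integrand in $L^2$ by one of the form
\[
\psi_t=\psi_j(W_{1/J},\dots,W_{j/J})\quad\text{for }t\in\big(\tfrac jJ,\tfrac{j+1}J\big],
\]
where each $\psi_j$ is bounded and continuous and its coordinates sum to zero. Let $\pi_t=1/k+\int_0^t\psi\ud W$ and $\mathcal E=\{\min_{i,t}\pi^i_t>\vartheta\}$. As the approximation improves, $\PP(\mathcal E)\to1$ by Doob's inequality, and $|\bar v\cdot\psi|^q$ converges in $L^1$. We can therefore fix $k,\vartheta,J$ and the $\psi_j$ so that
\begin{equation}\label{eq:target}
\E\Big[\ind_{\mathcal E}\int_0^1|\bar v\cdot\psi_t|^q\ud t\Big]\ge\Lambda(v)^q-\eta .
\end{equation}

\noindent\emph{Step 2: one round.} The strategy will depend on $v$ only through its cell $i$. Let $\pi^N_{n-1}$ be the law of $i$ given $\HH_{n-1}$ under this strategy. Choose, as functions of the public history, an odd increasing map $Q:[-1,1]\to[-1,1]$ and a vector $\beta$ with $\sum_i\beta^i=0$ and $|\beta^i|\le\pi^{N,i}_{n-1}$. An insider in cell $i$ draws a number $w\in(-1,1)$ with density
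\[
\tfrac12\big(1+w\beta^i/\pi^{N,i}_{n-1}\big)
\]
and orders $x_n=Q(w)$. Given $\HH_{n-1}$, the variable $w$ is uniform, and the law of $i$ given $w$ is $\pi^N_{n-1}+\beta w$. Let $y_n=\E_nw$ and $m=\E_{n-1}[wQ(w)]$. Then
\[
\E_{n-1}x_n=0,\qquad\E_{n-1}[vx_n]=(\bar v\cdot\beta)\,m,\qquad\pi^N_n=\pi^N_{n-1}+\beta y_n .
\]
Note that $y_n$ is the price of the one-round model of CCG, with fictitious fundamental $w$ and demand $Q$. Given $s_n$, it is centred and takes two values at distance $1$, the midpoints of the two parts of $(-1,1)$. Its conditional variance is therefore $\Gamma_n(s_n)(1-\Gamma_n(s_n))$. Hence $\E_{n-1}y_n^2=m/2$.

\medskip\noindent\emph{Step 3: the strategy.} Let $\chi(w)$ be the multiple of $\sgn(w)|w|^{1/(r-1)}$ with $\E|\chi(w)|^r=1$ and $\E[w\chi(w)]>0$. It achieves equality in H\"older's inequality, so $\E[w\chi(w)]=\kappa$.

We build a martingale $W^N$, with $W^N_0=0$, along with the strategy. Divide the rounds into $J$ consecutive blocks whose lengths differ by at most one. In block $j=0,\dots,J-1$, let $\psi$ be the value of $\psi_j$ at the positions of $W^N$ at the ends of the preceding blocks. Put $\bar\sigma=\bar v\cdot\psi$ and, with the convention $\sgn0=1$,
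\[
\ell=\max\Big\{\eta,\Big(\frac{\kappa\bar\sigma^2}{2r^2}\Big)^{\frac q{2r}}\Big\},\qquad Q=\frac{B^2}N\,\ell\chi,\qquad\nu=\frac{\sgn\bar\sigma}B\sqrt{\frac2{\kappa\ell}},\qquad\beta=\nu\psi .
\]
Play as in Step 2, and let $\Delta W^N_n=\nu y_n$. Stop trading for good as soon as a coordinate of $\pi^N$ is at most $\vartheta$. Since $\beta=O(1/B)$ and $Q=O(B^2/N)$, the strategy is well defined for large $N$.

In a round with trading, $m=\kappa\ell B^2/N$. So $\Delta W_n^N$ is $O(1/B)$ and has conditional mean $0$ and conditional variance $1/N$. Also $\Delta\pi^N_n=\psi\,\Delta W^N_n$. The conditional payoff of the round is
\begin{align*}
\E_{n-1}[vx_n-\gamma C(x_n)]&=\frac BN\Big(|\bar\sigma|\sqrt{2\kappa\ell}-\ell^r+o(1)\Big)\\
&\ge\frac BN\Big((2r-1)\Big(\frac\kappa{2r^2}\Big)^{q/2}|\bar\sigma|^q-\eta^r-o(1)\Big),
\end{align*}
uniformly in the history.

\medskip\noindent\emph{Step 4: passage to the limit.} After trading stops, extend $W^N$ by independent steps $\pm N^{-1/2}$. Extend $\psi$ and $\pi^N$ by the same recursions. A martingale with $N$ uniformly small steps, each of conditional variance $1/N$, converges in law to Brownian motion on $[0,1]$ (Hall and Heyde, 1980, Chapter 4). As the $\psi_j$ are continuous, $(\pi^N,\bar\sigma)$ converges in law to $(\pi,\bar v\cdot\psi)$.

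Trading never stops on the event that all coordinates of $\pi^N$ stay above $\vartheta$, and this is an open condition. By the portmanteau theorem and \eqref{eq:target}, the lower limit of the total payoff divided by $B$ is at least
\[
(2r-1)\big(\kappa/(2r^2)\big)^{q/2}\big(\Lambda(v)^q-\eta\big)-\eta^r .
\]
This exceeds $(2r-1)h-\eta'$ when $\eta$ is small.
\end{proof}

\subsection{Proof of Theorem \ref{th:power} and discussion}

\emph{Parts (i) and (ii).} Let the insider deviate to the strategy of Lemma \ref{le:lower}. By Lemma \ref{le:hide}, it has $\sum_n\E[x_nP_n]\le c^2B^4/N=o(B)$ against the equilibrium pricing rule. Hence $\liminf\Pi/B\ge(2r-1)h>0$. In particular $f\le L/B$ for large $N$, so $f$ is bounded by Lemma \ref{le:upper}.

Take any subsequence along which $f\to f_*$ and $\Lambda(P_N)\to\lambda$. By Lemma \ref{le:Lambda}(c), $\lambda\le\Lambda(v)$. By Lemma \ref{le:upper},
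\[
(2r-1)h\le\limsup\frac\Pi B\le\sqrt{2\kappa}\,\lambda f_*^{1/(2r)}-f_*\le(2r-1)\Big(\frac{\kappa\lambda^2}{2r^2}\Big)^{q/2}\le(2r-1)h .
\]
The third inequality is a maximisation in $f_*$, with unique maximiser $(\kappa\lambda^2/(2r^2))^{q/2}$. Equality holds throughout, so $\lambda=\Lambda(v)$ and $f_*=h$. This proves (i). Lemma \ref{le:Lambda}(c) then gives $\E|v-P_N|\to0$, which proves (ii) since $|v-P_N|\le2$.

\medskip\noindent\emph{Part (iii).} The volume is at least $3L^2/2$ by \eqref{eq:volume}. There is $c_0>0$ with $C(x)\ge c_0|x|^r$ on $[-1,1]$. For any event $A$, H\"older's inequality gives
\begin{equation}\label{eq:UI}
\sum_n\E[|x_n|\ind_A]\le\big(N\PP(A)\big)^{1-1/r}\Big(\frac F{c_0\gamma}\Big)^{1/r}\le c_1\PP(A)^{1-1/r}B^2
\end{equation}
for large $N$, with a constant $c_1$. So the volume is of exact order $B^2$.

Let $D(v)=\E[\sum_nx_n\mid v]$, and let $g(v)$ be the net profit given $v$. The insider can abstain whenever $g(v)<0$, so $\E g^-\le\varepsilon_N$. Fix $\delta\in(0,1)$. At value $v+\delta$, she can imitate her behaviour at $v$ and earn $g(v)+\delta D(v)$, or she can abstain. As $v$ is uniform, this deviation shows that $\E[(g+\delta D)^+\ind_{v\le1-\delta}]\le\Pi+\varepsilon_N$. Hence $\delta\,\E[D^+\ind_{v\le1-\delta}]\le\Pi+2\varepsilon_N$.

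The same argument applies to $D^-$. With \eqref{eq:UI} for $A=\{|v|>1-\delta\}$, we get
\[
\E|D|\le\frac{2(\Pi+2\varepsilon_N)}\delta+c_1\delta^{1-1/r}B^2 .
\]
Thus $\E|D|=o(B^2)$. Finally, the volume with the sign of $v$ exceeds the volume with the opposite sign by $\E[\sgn(v)D(v)]=o(B^2)$. \hfill$\square$

\medskip
A fixed quadratic penalty $\gamma x^2$ lies on the boundary of the theorem, because price impact and fines are then of the same order. Lemma \ref{le:upper} still applies, and so does Lemma \ref{le:lower} with $\gamma+1$ in place of $\gamma$. Together with Lemma \ref{le:hide}, they give for any $o(N^{1/3})$-equilibria
\[
3h(\gamma+1)^{-1/3}\le\liminf\frac{\Pi}{N^{1/3}}\le\limsup\frac{\Pi}{N^{1/3}}\le3h\gamma^{-1/3} .
\]
We do not determine the constant in this case, nor the growth rate for a fixed penalty with $r>2$.

\section{Proportional penalties}

For $\alpha>0$, let $K(v)$ be the integer nearest to $v/(2\alpha)$, and let $R=\E(v-2\alpha K(v))^2$. Then $R\le\alpha^2$, and $R=\alpha^2/3$ when $1/\alpha$ is an integer.

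\begin{theorem}\label{th:prop}
Let $C\in\mathcal C$ satisfy $C(x)\ge\alpha|x|$ on $[-1,1]$.
\begin{enumerate}
\item[(i)] For every $N$, every equilibrium has $L\le2/(3\alpha)$.
\item[(ii)] Suppose also that $C(x)/|x|\to\alpha$ as $x\to0$. Along any sequence of $\varepsilon_N$-equilibria with $\varepsilon_N\to0$,
\[
\limsup\E(v-P_N)^2\le R,\qquad\limsup\Big|L-\frac1{3\alpha}\Big|\le\frac{\sqrt{R/3}}\alpha,
\]
and all limit points of $\Pi$ lie in $\big[\frac{1-3R}{6\alpha},\frac1{6\alpha}\big]$.
\end{enumerate}
\end{theorem}

Part (i) covers the flat fines $\alpha\ind_{x\ne0}$, which CCG show to be efficient in one round when $\alpha\le1/2$. Part (ii) gives the regulator an explicit menu. When $1/\alpha$ is an integer, the tax $\alpha|x|$ achieves in the limit $S\le\alpha/\sqrt3$ and $|L-1/(3\alpha)|\le1/3$. If total noise variance is held fixed, as in Section \ref{se:power}, the tax rate is unchanged and the losses are divided by $\sqrt N$.

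\subsection{A random walk strategy}

\begin{lemma}\label{le:walk}
Under the assumptions of Theorem \ref{th:prop}(ii), the insider has strategies that earn at least $(1-3R)/(6\alpha)-o(1)$, uniformly over pricing rules.
\end{lemma}

\begin{proof}
\emph{Step 1: the strategy.} The law of $K=K(v)$ is symmetric and has finite support. It is therefore the law of $Z_\tau$, where $Z$ is a simple random walk and $\tau$ is its hitting time of $\{-K',K'\}$, for an independent copy $K'$ of $|K|$. We have $\E\tau=\E K^2$. The insider privately draws the path $(Z_0,\dots,Z_\tau)$ from its conditional law given $Z_\tau=K(v)$.

She executes the steps of this path one at a time. Let $z=N^{-1/10}$ and $p=N^{-4/5}$. Let $e_n=\pm1$ be the step pending in round $n$, with $e_n=0$ if none remains. She orders $e_nz$ with probability $p$, and $0$ otherwise. The step counts as executed when $|d_n|>1$. This has probability $pz/2$ in each round with $e_n\ne0$, and the public then sees the step, as the sign of $d_n$.

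\medskip\noindent\emph{Step 2: gains and fines.} The number $J$ of executed steps is distributed as the minimum of $\tau$ and an independent binomial variable with mean $Npz/2\to\infty$. Therefore
\[
\sum_n\E[vx_n]=2\E[vZ_J]\to2\E[vK],\qquad\sum_n\E|x_n|=2\E J\le2\E K^2 .
\]
The fines are at most $2\alpha\E K^2+o(1)$, and $\sum_n\E x_n^2\le2z\E K^2\to0$.

\medskip\noindent\emph{Step 3: the orders are nearly inconspicuous.} Under the prior, given the executed steps, the next step is as likely to be $+1$ as $-1$. Consider a round after the last execution. If its threshold lies in $(0,z)$, the absence of an execution has likelihood $1-p$ when the pending step is $+1$, and likelihood $1$ otherwise. The case of a threshold in $(-z,0)$ is symmetric, and other thresholds carry no information.

Let $A^+$ and $A^-$ count the rounds of these two kinds since the last execution. The posterior odds of $e_n=1$ against $e_n=-1$ are $(1-p)^{A^+-A^-}$. For $p\le1/2$, this gives
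\[
|\E_{n-1}e_n|\le\tanh\big(\tfrac12|A^+-A^-|\,|\log(1-p)|\big)\le p\,|A^+-A^-| .
\]
Now $A^+-A^-$ is an increment of the martingale $\sum_{j\le n}\sgn(s_j)\ind_{|s_j|<z}$, whose terminal variance is $Nz$. Doob's inequality gives $\E|A^+-A^-|\le4\sqrt{Nz}$. Since $\E_{n-1}x_n=pz\,\E_{n-1}e_n$,
\[
\sum_n\E|\E_{n-1}x_n|\le4p^2(Nz)^{3/2}=4N^{-1/4}.
\]
By Lemma \ref{le:hide}, the net profit is at least $2\E[vK]-2\alpha\E K^2-o(1)$. Expanding the square in $R$ shows that $2\E[vK]-2\alpha\E K^2=(1-3R)/(6\alpha)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:prop}}

By \eqref{eq:volume}, $\alpha L^2\le2F\Var(P_N)\le2F/3$. In an equilibrium $F\le L$, because the insider can abstain. This gives (i).

The same inequality gives two upper bounds on $\Pi=L-F$:
\[
\Pi\le\frac{\Var(P_N)}{2\alpha}=\frac1{6\alpha}-\frac{\E(v-P_N)^2}{2\alpha},\qquad
\Pi\le L-\frac{3\alpha}2L^2=\frac1{6\alpha}-\frac{3\alpha}2\Big(L-\frac1{3\alpha}\Big)^2 .
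\]
By Lemma \ref{le:walk}, $\liminf\Pi\ge\frac1{6\alpha}-\frac R{2\alpha}$. Comparing these bounds proves (ii). \hfill$\square$

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Back, K. (1992). Insider trading in continuous time. \emph{Review of Financial Studies} 5.
\item Backhoff-Veraguas, J. and X. Zhang (2024). Specific Wasserstein divergence between continuous martingales. arXiv:2404.19672.
\item Carr\'e, S., P. Collin-Dufresne and F. Gabriel (2018). Insider trading with penalties. arXiv:1809.07545. Revised version in \emph{Journal of Economic Theory} (2022).
\item \c{C}etin, U. (2023). Insider trading with penalties, entropy and quadratic BSDEs. arXiv:2311.12743.
\item Chakraborty, A. and B. Y{\i}lmaz (2004). Manipulation in market order models. \emph{Journal of Financial Markets} 7.
\item Choi, J. and K. Larsen (2026). Existence and convergence of discrete-time Kyle models with multiple insiders. arXiv:2607.15057.
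\item De Meyer, B. (2010). Price dynamics on a stock market with asymmetric information. \emph{Games and Economic Behavior} 69.
\item De Meyer, B. and A. Marino (2005). Continuous versus discrete market games. Cowles Foundation discussion paper.
\item De Meyer, B. and H. Moussa Saley (2003). On the strategic origin of Brownian motion in finance. \emph{International Journal of Game Theory} 31.
\item Domansky, V. (2007). Repeated games with asymmetric information and random price fluctuations at finance markets. \emph{International Journal of Game Theory} 36.
\item Dupire, B. (1994). Pricing with a smile. \emph{Risk} 7.
\item Figalli, A. (2008). Existence and uniqueness of martingale solutions for SDEs with rough or degenerate coefficients. \emph{Journal of Functional Analysis} 254.
\item Fudenberg, D. and D. Levine (2009). Repeated games with frequent signals. \emph{Quarterly Journal of Economics} 124.
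\item Hall, P. and C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Huddart, S., J. Hughes and C. Levine (2001). Public disclosure and dissimulation of insider trades. \emph{Econometrica} 69.
\item Huesmann, M. and D. Trevisan (2019). A Benamou--Brenier formulation of martingale optimal transport. \emph{Bernoulli} 25.
\item Kacperczyk, M. and E. Pagnotta (2024). Legal risk and insider trading. \emph{Journal of Finance} 79.
\item K\"uhn, C. and C. Lorenz (2023). Insider trading in discrete time Kyle games. arXiv:2312.00904.
\item Kyle, A. (1985). Continuous auctions and insider trading. \emph{Econometrica} 53.
\item Sandomirskiy, F. (2015). On repeated zero-sum games with incomplete information and asymptotically bounded values. arXiv:1509.01727.
\item Sonntag, S. (2027). The price of being right: a quantitative theory of the limits of market efficiency. arXiv:2612.40434.
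\end{list}
\normalsize

\appendix
\section{Additional Proofs}\label{app:proofs}

\subsection{Proposition \ref{pr:exist}}\label{app:exist}

We reduce to a finite game, in the spirit of K\"uhn and Lorenz (2023). Fix an integer $k$. The insider learns only which of $k$ equal cells contains $v$, and her orders are multiples of $1/k$. The public signal of round $n$ consists of $b_n$ and the interval $(j/k,(j+1)/k)$ that contains $s_n$. The insider chooses a distribution over her finitely many pure plans. The market maker chooses a price in $[-1,1]$ for each history, to minimise $\sum_n\E(v-P_n)^2$. Both objectives are continuous. The first is linear and the second convex in the player's own choice. Kakutani's theorem gives a Nash equilibrium $(X,P)$.

With orders on the grid, the position of $s_n$ within its interval is independent of $v$ and of all the signals. So $P$ is rational for $X$ in the original game.

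Let $X'$ be any strategy, and let $X''$ round its orders towards zero onto the grid. By Lemma \ref{le:threshold}, both can be run with the same $v$, $\omega$ and thresholds. Their public histories then agree outside an event of probability at most $N/(2k)$. When they agree, rounding does not raise the fines, and it changes gross profit by at most $2N/k$. Total payoffs are bounded by $N(2+C(1))$ in modulus. Hence $\Pi(X'',P)\ge\Pi(X',P)-O(N^2/k)$.

Replacing $v$ by the midpoint of its cell in the payoff changes $\Pi(X'',P)$ by at most $N/k$. The positions of $v$ and of the $s_n$ within their intervals then serve only as randomisation, so $X''$ is a mixed strategy of the finite game. Thus $\Pi(X',P)\le\Pi(X,P)+O(N^2/k)$, uniformly in $X'$. Take $k$ large. \hfill$\square$

\subsection{Lemma \ref{le:Lambda}}

(a) Since $q<2$, It\^o's isometry bounds the $L^q$ norm of $\sigma$ by $\|\xi\|_2$. For the second claim, glue a coupling of $(\xi,W)$ to the joint law of $(\xi,\xi')$. The same bound then applies to the difference of the two integrands.

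(b) Take $v=2\Phi(W_1)-1$, where $\Phi$ is the standard normal distribution function. Then $\E\int_0^1\sigma_t\ud t=\E[vW_1]=1/\sqrt\pi$, and Jensen's inequality concludes.

(c) Take a coupling of $M$ and $W$ whose integrand has $L^q$ norm $\lambda$. Realise it with $W$ conditionally independent of $v$ given $M$. Then $\E[v\mid W]=\E[M\mid W]$.

Let $\mu$ be a conditional median of $v$ given $M$. Let $b=\sgn(v-\mu)$, with ties broken by independent randomisation so that $b$ is a fair sign given $M$. Put $Z=b|Z'|$, where $Z'$ is an independent standard normal variable. Then $Z$ is standard normal and independent of $(M,W)$. Since $|M-\mu|\le\E[|v-\mu|\mid M]$,
\[
\lambda':=\E[vZ]=\sqrt{2/\pi}\;\E|v-\mu|\ge\E|v-M|/\sqrt{2\pi}.
\]

Let $W'$ be a Brownian motion independent of $W$ with $W'_1=Z$. Form a new Brownian motion by running $W$ on $[0,\tau]$ and $W'$ on $[\tau,1]$, each with Brownian scaling. Let $\tilde\sigma$ be the integrand of $v$ for this coupling. The interval $[0,\tau]$ contributes $\tau^{1-q/2}\lambda^q$ to $\E\int|\tilde\sigma|^q$. On the other interval $\E\int_\tau^1\tilde\sigma_t\ud t=\sqrt{1-\tau}\,\lambda'$, and Jensen's inequality applies. Hence
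\[
\Lambda(v)^q\ge\sup_{0<\tau<1}\big[\tau^{1-q/2}\lambda^q+(1-\tau)^{1-q/2}\lambda'^{\,q}\big]=(\lambda^2+\lambda'^{\,2})^{q/2}.
\]
Let $\lambda$ tend to $\Lambda(M)$. \hfill$\square$

\subsection{Lemma \ref{le:discrete}}

We smooth the marginals of $M$ and realise them by a diffusion, using the local volatility formula of Dupire (1994). Huesmann and Trevisan (2019) use a similar smoothing. Write $\theta=q/2<1$ and $\delta=\delta_N$, and fix $\eta>0$. Below, $c$ denotes constants that depend only on $\eta$.

\medskip\noindent\emph{Step 1: smoothing.} Let $G(y)=\eta\log(1+e^{y/\eta})$ and $\varphi=G''$. Then $\varphi$ is an even probability density, with $|\varphi'|\le\varphi/\eta$ and $|\varphi''|\le\varphi/\eta^2$. An independent variable $\zeta$ with this density has $\|\zeta\|_2\le2\eta$. The density of $M_n+\zeta$ is $\rho_n(y)=\E\varphi(M_n-y)$. Define
\begin{align*}
j_n(y)&=2N\,\E[G(M_n-y)-G(M_{n-1}-y)]\\
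&=2N\,\E\Big[\Delta M_n^2\int_0^1(1-t)\,\varphi(M_{n-1}+t\Delta M_n-y)\ud t\Big].
\end{align*}
The second line is Taylor's formula combined with the martingale property. The first line gives $j_n''=2N(\rho_n-\rho_{n-1})$, and the second gives
\begin{equation}\label{eq:jlow}
j_n(y)\ge e^{-\delta/\eta}\,\E[Na_n\,\varphi(M_{n-1}-y)] .
\end{equation}
Since $|M_n|\le1$, we also have, for derivatives of order $i=0,1,2$,
\begin{equation}\label{eq:bounds}
\rho_n\ge\varphi/c,\qquad|\rho_n^{(i)}|\le c\varphi,\qquad|j_n^{(i)}|\le cN\,\E[\Delta M_n^2]\,\varphi .
\end{equation}

\noindent\emph{Step 2: a diffusion.} For $t\in(\frac{n-1}N,\frac nN]$, let $\bar\rho_t$ interpolate linearly between $\rho_{n-1}$ and $\rho_n$, and set $A(t,y)=j_n(y)/\bar\rho_t(y)\ge0$. Then $\partial_t\bar\rho=\frac12\partial_{yy}(A\bar\rho)$. By \eqref{eq:bounds}, for fixed $N$, the function $A$ and its first two derivatives in $y$ are bounded. So $\sqrt A$ is Lipschitz in $y$, uniformly in $t$.

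A probability solution of a Fokker--Planck equation with bounded coefficients is the flow of marginals of a weak solution of the associated stochastic equation (Figalli, 2008, Theorem 2.6). By pathwise uniqueness, the strong solution of
\[
\mathrm dY_t=\sqrt{A(t,Y_t)}\ud W_t,\qquad Y_0\sim\zeta,
\]
therefore has density $\bar\rho_t$ at time $t$. In particular $Y_1$ has the law of $M_N+\zeta$.

We can generate $Y_0$ from the increment of a Brownian motion over $[0,\tau]$, and $W$ from its rescaled increments over $[\tau,1]$. This gives a coupling in the definition of $\Lambda(M_N+\zeta)$. Letting $\tau\to0$ and using Lemma \ref{le:Lambda}(a),
\begin{equation}\label{eq:diff}
\E\int_0^1A(t,Y_t)^\theta\ud t\le\Lambda(M_N+\zeta)^q\le(\Lambda(M_N)+2\eta)^q .
\end{equation}

\noindent\emph{Step 3: comparison.} Call $n$ good if $\E\Delta M_n^2\le N^{-1/2}$. For a good $n$, the identity $j_n''=2N(\rho_n-\rho_{n-1})$ and \eqref{eq:bounds} give $\bar\rho_t\ge(1-cN^{-1/2})\rho_{n-1}$ on the $n$-th interval. By \eqref{eq:jlow} and H\"older's inequality,
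\[
j_n(y)^\theta\rho_{n-1}(y)^{1-\theta}\ge e^{-\theta\delta/\eta}\,\E\big[(Na_n)^\theta\varphi(M_{n-1}-y)\big].
\]
Integrating in $y$ and $t$, we obtain
\[
\E\int_0^1A(t,Y_t)^\theta\ud t=\sum_n\int_{(n-1)/N}^{n/N}\!\int j_n^\theta\,\bar\rho_t^{\,1-\theta}\ud y\ud t\ge(1-o(1))\,\frac1N\sum_{n\text{ good}}\E(Na_n)^\theta .
\]
Since $\sum_n\E\Delta M_n^2\le1$, at most $\sqrt N$ indices are not good. By H\"older's inequality they contribute at most $N^{-(1-\theta)/2}$ to $\frac1N\sum_n\E(Na_n)^\theta$. All error terms are uniform in $M$, and $\Lambda(M_N)\le1$. Combine this with \eqref{eq:diff} and let $\eta\to0$. \hfill$\square$

\section{The case of Gaussian noise}\label{app:gauss}

The results above come from the discontinuity of the uniform density. They fail for Gaussian noise of the same variance.

\begin{proposition}
Let the $u_n$ be centred Gaussian variables with variance $1/3$, and keep the rest of the model. Suppose that the penalty is a fixed $C\in\mathcal C$ with $C(x)=o(|x|)$ at $0$, or $\alpha|x|$ with $\alpha\le1/8$, or $\gamma N^{(r-1)/2}|x|^r$ with $r>1$. Then $\liminf L/\sqrt N>0$ along any sequence of $o(\sqrt N)$-equilibria.
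\end{proposition}

\begin{proof}
For $\beta\in(0,1]$ and $N\ge4$, consider the deviation $x_n=\beta(v-\E_{n-1}v)/\sqrt N$, where the expectation is computed under the deviation itself. It has $\E_{n-1}x_n=0$ and $\E x_n^2\le\beta^2/(3N)$. Every expected price function is now $2$-Lipschitz. As in Lemma \ref{le:hide}, this gives $\sum_n\E[x_nP_n]\le1$.

By the capacity bound for the Gaussian channel, the mutual information between $v$ and $\HH_N$ is at most $\frac32\sum_n\E x_n^2\le\frac12$. The differential entropy of $v$ is $\log2$. Since the normal law maximises entropy for a given variance, $\E(v-\E_nv)^2\ge2/(\pi e^2)>1/12$ for every $n$. Hence $\sum_n\E[vx_n]\ge\beta\sqrt N/12$.

In the three cases, the fines are at most $o(\sqrt N)$, $\alpha\beta\sqrt{N/3}$ and $\gamma(2\beta)^r\sqrt N$ respectively. For small $\beta$, the deviation earns a positive multiple of $\sqrt N$. The claim follows since $L\ge\Pi$.
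\end{proof}

\end{document}
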